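\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Short Proof of the Price of Proportional Fairness\\ in Obnoxious Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unwanted facility is to be placed on the unit interval, and each agent's utility is its distance from the facility. Lam, Aziz, Li, Ramezani and Walsh showed that, for deterministic placements, the price of their fairness axioms 2-IFS and 2-UFS for utilitarian welfare is $2$. We prove this in a few lines by minimizing a single sequence of partial sums. The minimizer gives an explicit location which also satisfies the stronger axiom 2-PF, so that axiom has the same price. The same location yields, for every $\epsilon>0$ and every deterministic 2-IFS mechanism, a pure $\epsilon$-Nash equilibrium and an $\epsilon$-price of stability of at most $2$. Finally, we give short derivations of the utilitarian prices of 2-IFS and 2-UFS for randomized placements.
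\end{abstract}

\section{Introduction}
The \emph{obnoxious facility location problem} asks where on $[0,1]$ to put a facility that each of $n$ agents would like to avoid. The sum of the agents' distances is largest at an endpoint, but both endpoints may have agents close by. \citet{LAL23} therefore proposed two fairness axioms. The first, 2-IFS, keeps the facility at least $\frac{1}{2n}$ from every agent. The second, 2-UFS, keeps it at least $\frac{s}{2n}$ from every location shared by $s$ agents. Their Theorems 1 and 2, which we take as their main result, say that either axiom costs a factor of exactly $2$ in total distance in the worst case.

We prove this result with the following rule. Sort the agents so that $x_1\le\dots\le x_n$, choose $k\in\{0,\dots,n\}$ to minimize
\[
x_1+\dots+x_k-\frac{k^2}{2n},
\]
and put the facility at $\frac kn$. The expression is the total signed displacement of the first $k$ agents from the evenly spaced points $\frac1{2n},\frac3{2n},\dots,\frac{2k-1}{2n}$. Comparing $k$ with $k\pm s$ shows that groups of size $s$ are treated fairly. Comparing $k$ with $0$ and $n$ shows that at most half of the welfare is lost.

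For example, take the profile $(0.1,0.3,0.8,0.8)$. Each endpoint has total distance $2$, and each violates 2-UFS. The five values of the expression are $0,\,-0.025,\,-0.1,\,0.075,\,0$. The rule selects $k=2$ and the location $0.5$, which satisfies 2-UFS and has total distance $1.2$.

\paragraph{Contributions}
\begin{itemize}
\item We give one short proof that the deterministic prices of 2-IFS and 2-UFS for utilitarian welfare are $2$ (Theorem~\ref{thm:main}). It uses no auxiliary lemma, and it does not assume that a fair location exists. The rest of the paper is not needed for this proof.
\item We determine these prices for each fixed number of agents.
\item For every $\epsilon>0$, we obtain a pure $\epsilon$-Nash equilibrium and the bound $2$ on the $\epsilon$-price of stability from a single construction, valid for all deterministic 2-IFS mechanisms.
\item We derive the two randomized utilitarian prices from explicit lotteries, by calculations that can be checked by hand.
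\item We show that the rule satisfies 2-Proportional Fairness (2-PF). This reproves that a 2-PF location exists. It also settles the deterministic utilitarian case of the question of \citet{LAL23} about the price of 2-PF.
\end{itemize}
Table~\ref{tab:results} matches these results with the earlier ones.

\begin{table}[ht]
\centering
\caption{Results proved in this paper. Welfare is utilitarian throughout.}
\label{tab:results}
\smallskip
\begin{tabular}{llll}
\toprule
Setting & Result & \citet{LAL23} & Here\\
\midrule
Deterministic & Prices of 2-IFS and 2-UFS are $2$ & Thms.~1, 2 & Thm.~\ref{thm:main}\\
 & Pure $\epsilon$-Nash equilibria exist & Thms.~4, 5 & Thm.~\ref{thm:nash}\\
 & $\epsilon$-price of stability is at most $2$ & Thm.~9 (as $\epsilon\to0$) & Thm.~\ref{thm:nash}\\
 & A 2-PF location exists & Thm.~13 & Thm.~\ref{thm:pf}\\
 & Price of 2-PF is $2$ & left open & Thm.~\ref{thm:pf}\\
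\midrule
Randomized & Price of 2-IFS is $\frac{12}{11}$ & Cor.~2 & Thm.~\ref{thm:rifs}\\
 & Price of 2-UFS is $\frac27(1+2\sqrt2)$ & Cor.~3 & Thm.~\ref{thm:rufs}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work}
The closest work is \citet{LAL23}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. That proof searches for a worst profile. It distinguishes two cases, according to which side of the best fair location holds the majority of agents. It solves an extremal problem in the first case and reduces the second case to the first by repeatedly moving agents, with different moves for the two axioms. The same paper obtains equilibria from a further case analysis, and 2-PF locations from an induction that merges overlapping intervals. Our lower-bound instances and the shape of our equilibrium reports are taken from that paper, up to parametrization, as is the use of endpoint lotteries for the randomized prices.

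The utility model is that of \citet{CYZ13}. The axioms adapt those that \citet{ALLW21} studied for a desirable facility. Other notions of fairness for undesirable outcomes are considered by \citet{LLC24} and \citet{CEPS26}.

Cutting a sequence where its partial sums are extremal is a classical device, familiar from the rising sun lemma \citep{Rie32} and from proofs of the cycle lemma of \citet{DM47}. A point whose $s$-th nearest neighbour lies at a distance proportional to $s$ or more also appears in the covering lemma of \citet{Car28}. Our equilibrium proof lets each agent rule out an equal share of outcomes that it likes no better than the chosen one. This is the idea behind proportional veto power \citep{Mou81,Mou82} and its description by matchings \citep{IK21,KK23}. We use no theorem from these works.

\section{Model}
The agents $N=\{1,\dots,n\}$ have locations $0\le x_1\le\dots\le x_n\le1$, which form the \emph{profile} $x$. A facility at $y\in[0,1]$ gives agent $i$ utility $|y-x_i|$. Its \emph{utilitarian welfare} is $W(y):=\sum_i|y-x_i|$, and $W^*$ denotes the maximum of $W$ on $[0,1]$. Since $W$ is convex and $W(0)+W(1)=n$,
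\begin{equation}\label{eq:opt}
W^*=\max\{W(0),\,n-W(0)\}\ge\frac n2 .
\end{equation}

\section{Proportional Fairness Axioms}
Both definitions are due to \citet{LAL23}.

\begin{definition}[2-Individual Fair Share]
A location $y$ satisfies \emph{2-IFS} if $|y-x_i|\ge\frac1{2n}$ for every agent $i$.
\end{definition}

\begin{definition}[2-Unanimous Fair Share]
A location $y$ satisfies \emph{2-UFS} if $|y-x_i|\ge\frac{|S|}{2n}$ whenever $S$ is a set of agents sharing a location and $i\in S$.
\end{definition}

Taking $|S|=1$ shows that 2-UFS implies 2-IFS. Hence it is enough to prove lower bounds on the price for 2-IFS and upper bounds for 2-UFS.

\section{Deterministic Setting}
\subsection{Price of Fairness}

\begin{definition}[Price of Fairness]
The \emph{price} of an axiom for utilitarian welfare is the supremum, over all $n$ and all profiles, of $W^*$ divided by the largest welfare of a location satisfying the axiom. The \emph{price for $n$ agents} is the same supremum with $n$ fixed.
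\end{definition}

\begin{theorem}\label{thm:main}
The prices of 2-IFS and 2-UFS for utilitarian welfare are both exactly $2$.
\end{theorem}

\begin{proof}
\textbf{Lower bound.} Take two agents at $\frac14-\delta$ and $\frac34+\delta$, where $0<\delta<\frac14$. Every 2-IFS location lies between them and so has welfare $\frac12+2\delta$, while $W^*=1$. Let $\delta\to0$.

\medskip\noindent
\textbf{Upper bound.} Given any profile, define
\[
\Phi(j):=x_1+\dots+x_j-\frac{j^2}{2n}\qquad(j=0,1,\dots,n).
\]
Let $k$ minimize $\Phi$, and put $y:=\frac kn$.

\emph{Fairness.} The agents are sorted, so for $1\le s\le n-k$ and for $1\le s\le k$, respectively,
\begin{equation}\label{eq:key}
\begin{aligned}
0&\le\Phi(k+s)-\Phi(k)\le s\Big(x_{k+s}-y-\frac{s}{2n}\Big),\\
0&\le\Phi(k-s)-\Phi(k)\le s\Big(y-x_{k+1-s}-\frac{s}{2n}\Big).
\end{aligned}
\end{equation}
Thus agents $1,\dots,k$ lie left of $y$, the others lie right of $y$, and on each side the $s$-th agent from $y$ is at distance at least $\frac{s}{2n}$. Any $s$ agents sharing a location are on the same side, and one of them is $s$-th or later on that side. So $y$ satisfies 2-UFS.

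\emph{Welfare.} Summing the distances on the two sides gives
\[
W(y)=W(0)-2(x_1+\dots+x_k)+(2k-n)y=W(0)-2\Phi(k)-\frac{k(n-k)}{n}.
\]
Now $\Phi(k)$ is at most both $\Phi(0)=0$ and $\Phi(n)=W(0)-\frac n2$. By \eqref{eq:opt}, this gives $W(0)-2\Phi(k)\ge W^*$, and therefore
\begin{equation}\label{eq:welfare}
W(y)\ \ge\ W^*-\frac{k(n-k)}{n}\ \ge\ W^*-\frac n4\ \ge\ \frac{W^*}{2},
\end{equation}
as required.
\end{proof}

The estimate \eqref{eq:welfare} in fact gives the exact price for every $n$. To see this, we use profiles that confine the facility to a tiny gap, following \citet{LAL23}.

Divide $[0,1]$ into the cells $I_i:=[\frac{i-1}{n},\frac in]$. Given $k\in\{0,\dots,n\}$ and $\delta\in(0,1)$, shrink the first $k$ cells towards $0$ and the others towards $1$:
\[
J_i:=(1-\delta)I_i\quad(i\le k),\qquad J_i:=(1-\delta)I_i+\delta\quad(i>k).
\]
No point moves by more than $\delta$, and every point of $[0,1]$ outside $\bigcup_iJ_i$ is within $\delta$ of $\frac kn$. The \emph{blocking profile} $z(k,\delta)$ places agent $i$ at the midpoint of $J_i$. Since $J_i$ is shorter than $\frac1n$, an agent at that midpoint excludes all of $J_i$ under 2-IFS.

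\begin{proposition}\label{prop:exact}
For $n$ agents, the prices of 2-IFS and 2-UFS for utilitarian welfare are both $n^2/\lceil n^2/2\rceil$. This equals $2$ for even $n$ and $\frac{2n^2}{n^2+1}$ for odd $n$.
\end{proposition}

\begin{proof}
For the lower bound, take the profile $z(k,\delta)$ with $k=\lfloor n/2\rfloor$. All its 2-IFS locations are within $\delta$ of $\frac kn$. As $\delta\to0$, the optimum $W^*$ tends to $\frac n2$, and the best 2-IFS welfare tends to
\[
\sum_{i=1}^n\Big|\frac{2i-1}{2n}-\frac kn\Big|=\frac{k^2+(n-k)^2}{2n}=\frac{\lceil n^2/2\rceil}{2n}.
\]
For the upper bound, take any profile, with $k$ and $y$ as in the proof of Theorem~\ref{thm:main}. By \eqref{eq:opt} and \eqref{eq:welfare},
\[
\frac{W(y)}{W^*}\ge1-\frac{2k(n-k)}{n^2}=\frac{k^2+(n-k)^2}{n^2}\ge\frac{\lceil n^2/2\rceil}{n^2}.\qedhere
\]
\end{proof}

\subsection{$\epsilon$-Nash Equilibria and $\epsilon$-Price of Stability}
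Suppose now that agents report their locations, possibly falsely. A \emph{deterministic 2-IFS mechanism} is a map $f:[0,1]^n\to[0,1]$ whose output always satisfies 2-IFS with respect to the reports. \citet{LAL23} analyse two such mechanisms, which maximize the reported welfare subject to 2-IFS and to 2-UFS. Below, utilities and $W$ always refer to the true profile $x$.

\begin{definition}
A vector of reports $z$ is a \emph{pure $\epsilon$-Nash equilibrium} if no agent gains more than $\epsilon$ by changing only its own report. The \emph{$\epsilon$-price of stability} of $f$ is the supremum over $x$ of $W(f(x))/\sup_zW(f(z))$, where $z$ ranges over these equilibria.
\end{definition}

The idea is that each agent blocks its own cell. It has almost nothing to gain by releasing the cell, because no point of the cell is better for it than $y$.

\begin{theorem}\label{thm:nash}
Let $f$ be any deterministic 2-IFS mechanism, and let $\epsilon>0$. Every true profile has a pure $\epsilon$-Nash equilibrium, and the supremum of the welfare over these equilibria is at least $W^*/2$. In particular, the $\epsilon$-price of stability of $f$ is at most $2$.
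\end{theorem}

\begin{proof}
Take $k$ and $y$ from the proof of Theorem~\ref{thm:main}. For $i=k+s$ with $s\ge1$, \eqref{eq:key} gives $I_i\subseteq[y,y+\frac sn]\subseteq[y,2x_i-y]$. For $i=k+1-s$ with $s\ge1$, it gives $I_i\subseteq[y-\frac sn,y]\subseteq[2x_i-y,y]$. Hence, for every agent $i$,
\begin{equation}\label{eq:cell}
|t-x_i|\le|y-x_i|\qquad\text{for all }t\in I_i .
\end{equation}

Let $0<\delta<\min\{1,\epsilon/2\}$, and let the agents report $z=z(k,\delta)$. Then $f(z)$ is within $\delta$ of $y$, so agent $i$ has utility at least $|y-x_i|-\delta$. If agent $i$ changes its report, every $J_j$ with $j\ne i$ remains excluded. The new outcome is therefore within $\delta$ of $I_i\cup\{y\}$, and by \eqref{eq:cell} it gives agent $i$ at most $|y-x_i|+\delta$. The gain is at most $2\delta<\epsilon$, so $z$ is a pure $\epsilon$-Nash equilibrium.

Finally, $W(f(z))\ge W(y)-n\delta\ge W^*/2-n\delta$ by \eqref{eq:welfare}, and $\delta$ can be arbitrarily small.
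\end{proof}

\section{Randomized Mechanisms}
We now allow the facility to be drawn from a lottery on $[0,1]$. The axioms, the welfare and the prices are defined as before, with expected distances in place of distances. The unconstrained optimum is still $W^*$.

Let $\mu:=\frac1n\sum_ix_i$. By reflection we may assume $\mu\ge\frac12$, so that $W^*=n\mu$. Let $L_\alpha$ be the lottery that selects $1$ with probability $\alpha$ and $0$ otherwise. It gives agent $i$ expected utility $\alpha+(1-2\alpha)x_i$, so the fraction of $W^*$ that it loses is
\begin{equation}\label{eq:loss}
\alpha\Big(2-\frac1\mu\Big).
\end{equation}
If all agents are at $0$ or $1$, then any lottery with mean $\alpha$ gives the same expected utilities as $L_\alpha$. On such profiles, \eqref{eq:loss} therefore applies to every lottery.

\subsection{2-IFS}
\begin{theorem}\label{thm:rifs}
For lotteries, the price of 2-IFS in expectation for utilitarian welfare is $\frac{12}{11}$.
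\end{theorem}

\begin{proof}
We show that the worst-case loss is $\frac1{12}$. On the profile $(0,1,1)$ the axiom forces $\alpha\ge\frac16$, so \eqref{eq:loss} is at least $\frac1{12}$.

Now take any profile. If $x_1\ge\frac12$, then $L_0$ is fair and loses nothing. Otherwise $n\ge2$, and we set $t:=1-2x_1\in(0,1]$ and $\alpha:=\frac{t}{2n}$. Since $1-2\alpha\ge\frac1n$, the lottery $L_\alpha$ gives every agent at least $\alpha+\frac{x_1}{n}=\frac1{2n}$. Since $n\mu\le n-1+x_1$, the loss \eqref{eq:loss} is at most
\[
\frac{t}{2n}\cdot\frac{n-2+2x_1}{n-1+x_1}\le\frac{t(n-1-t)}{2n(n-1)}.
\]
For $n=2$ the right side is at most $\frac1{16}$. For $n\ge3$ it is increasing in $t\in(0,1]$, so it is at most $\frac{n-2}{2n(n-1)}$. This is at most $\frac1{12}$ because $(n-3)(n-4)\ge0$.
\end{proof}

\subsection{2-UFS}
\begin{theorem}\label{thm:rufs}
For lotteries, the price of 2-UFS in expectation for utilitarian welfare is $\frac27(1+2\sqrt2)$.
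\end{theorem}

\begin{proof}
Use $L_\alpha$ with $\alpha:=\frac{1-\mu}{2}$. If $s$ agents share the location $x_i$, then $1-\mu\ge\frac sn(1-x_i)$ and $\mu\ge\frac12\ge\frac{s}{2n}$. Each of them thus receives
\[
\frac{1-\mu}{2}+\mu x_i\ge\frac{s}{2n}(1-x_i)+\frac{s}{2n}x_i=\frac{s}{2n}.
\]
By \eqref{eq:loss} and the AM--GM inequality, the fraction of $W^*$ retained is
\[
\mu+\frac1{2\mu}-\frac12\ \ge\ \sqrt2-\frac12=\Big(\frac27(1+2\sqrt2)\Big)^{-1},
\]
with equality at $\mu=1/\sqrt2$.

Conversely, put $s$ agents at $0$ and the rest at $1$, where $1\le s\le\frac n2$. The axiom forces the mean of the lottery to be at least $\frac{s}{2n}=\frac{1-\mu}{2}$, so by \eqref{eq:loss} no fair lottery retains more than the one above. Choose $s$ and $n$ so that $\mu=1-\frac sn$ tends to $1/\sqrt2$.
\end{proof}

\section{Extension: Proportional Fairness}
We return to deterministic placements. \citet{LAL23} also define an axiom that protects groups whose members are close together without being at the same point.

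\begin{definition}[2-PF]
A location $y$ satisfies \emph{2-PF} if $|y-x_i|\ge\frac{|S|}{2n}-r(S)$ for every $S\subseteq N$ and $i\in S$, where $r(S):=\max_{j\in S}x_j-\min_{j\in S}x_j$.
\end{definition}

\begin{theorem}\label{thm:pf}
Every profile has a 2-PF location. The deterministic price of 2-PF for utilitarian welfare is $2$, and for $n$ agents it is $n^2/\lceil n^2/2\rceil$.
\end{theorem}

\begin{proof}
Take $y$ from the proof of Theorem~\ref{thm:main}, and let $S$ have $a$ members left of $y$ and $b$ members right of $y$. If $a,b\ge1$, then \eqref{eq:key} gives $r(S)\ge\frac{a}{2n}+\frac{b}{2n}=\frac{|S|}{2n}$, and the requirement is trivial. If $S$ lies on one side, then \eqref{eq:key} puts its farthest member at distance at least $\frac{|S|}{2n}$ from $y$, and every member is within $r(S)$ of that one. So $y$ satisfies 2-PF.

The upper bounds in Theorem~\ref{thm:main} and Proposition~\ref{prop:exact} were proved for this same $y$. The lower bounds carry over because 2-PF implies 2-IFS.
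\end{proof}

\section{Discussion}
One minimization over $n+1$ partial sums gives the deterministic utilitarian prices of all three axioms, the existence of fair locations, and the existence of good approximate equilibria. The location is a multiple of $\frac1n$, and once the agents are sorted it can be found in a single pass.

We have not revisited the results of \citet{LAL23} on egalitarian welfare, strategyproofness, the price of anarchy, the lower bound on the price of stability, or the hybrid model. It would be interesting to know whether a similar minimization applies to the hybrid model, in which some agents want the facility nearby.

\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2021)]{ALLW21}
H.~Aziz, A.~Lam, B.~E. Lee, and T.~Walsh.
Strategyproof and proportionally fair facility location.
arXiv:2111.01566, 2021.

\bibitem[Cartan(1928)]{Car28}
H.~Cartan.
Sur les syst\`emes de fonctions holomorphes \`a vari\'et\'es lin\'eaires lacunaires et leurs applications.
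\emph{Annales scientifiques de l'\'Ecole Normale Sup\'erieure}, 45:255--346, 1928.

\bibitem[Cheng et~al.(2013)]{CYZ13}
Y.~Cheng, W.~Yu, and G.~Zhang.
Strategy-proof approximation mechanisms for an obnoxious facility game on networks.
\emph{Theoretical Computer Science}, 497:154--163, 2013.

\bibitem[Cookson et~al.(2026)]{CEPS26}
B.~Cookson, S.~Ebadian, D.~Peters, and N.~Shah.
Proportional fairness for harmful decisions.
arXiv:2607.26053, 2026.

\bibitem[Dvoretzky and Motzkin(1947)]{DM47}
A.~Dvoretzky and T.~Motzkin.
A problem of arrangements.
\emph{Duke Mathematical Journal}, 14:305--313, 1947.

\bibitem[Ianovski and Kondratev(2021)]{IK21}
E.~Ianovski and A.~Y. Kondratev.
Computing the proportional veto core.
In \emph{Proceedings of AAAI}, 2021. arXiv:2003.09153.

\bibitem[Kizilkaya and Kempe(2023)]{KK23}
F.~E. Kizilkaya and D.~Kempe.
Generalized veto core and a practical voting rule with optimal metric distortion.
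arXiv:2305.19632, 2023.

\bibitem[Lam et~al.(2023)]{LAL23}
A.~Lam, H.~Aziz, B.~Li, F.~Ramezani, and T.~Walsh.
Proportional fairness in obnoxious facility location.
arXiv:2301.04340, 2023. Theorem numbers refer to the version that includes the price of stability.

\bibitem[Li et~al.(2024)]{LLC24}
J.~Li, M.~Li, and H.~Chan.
Strategyproof mechanisms for group-fair obnoxious facility location problems.
In \emph{Proceedings of AAAI}, 2024.

\bibitem[Moulin(1981)]{Mou81}
H.~Moulin.
The proportional veto principle.
\emph{The Review of Economic Studies}, 48(3):407--416, 1981.

\bibitem[Moulin(1982)]{Mou82}
H.~Moulin.
Voting with proportional veto power.
\emph{Econometrica}, 50(1):145--162, 1982.

\bibitem[Riesz(1932)]{Rie32}
F.~Riesz.
Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood.
\emph{Journal of the London Mathematical Society}, 7:10--13, 1932.

\end{thebibliography}
\end{document}
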